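# The Price of Rank in Adaptive Noisy Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive matrix completion reads a few columns of an $m\times n$ matrix in full and $d$ entries of every other column. We study it under bounded noise: the columns are unit vectors in a $\mu$-incoherent subspace of dimension $r$, each perturbed by at most $\epsilon$ in Euclidean norm. Earlier work states a column error of order $\frac md\sqrt{r\epsilon}$. We determine how far this can be improved. If the number of full columns lies between $Cr\log\frac1\epsilon$ and any fixed power of $r$, the optimal error at failure probability $\delta\le 1/n$ has order
$$\epsilon+\min\Big\{\sqrt r\,\epsilon,\ \sqrt\epsilon,\ \sqrt{\mu r\log(1/\delta)/d}\Big\}.$$
In a range of small noise levels it equals $(1+o(1))\sqrt r\,\epsilon$. The lower bound holds for all adaptive algorithms, and a one-pass algorithm attains it. For small noise, error $o(\epsilon\sqrt{r/\log n})$ requires reading a constant fraction of the whole matrix.

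## 1 Introduction

An incoherent low-rank matrix can be recovered from a small random set of entries by nuclear norm minimization (Candès and Recht, 2009). Recovery is stable under noise when the error is measured in Frobenius norm (Candès and Plan, 2010; Kelner et al., 2023). Krishnamurthy and Singh (2013, 2014) showed that adaptive sampling removes the need for an incoherent row space. Their algorithm tests a few entries of each column and reads the rest only if it detects a new direction.

Balcan and Zhang (2016) extended this scheme to bounded noise, with a guarantee for *every* column. They state an error of $O(\frac md\sqrt{k\epsilon})$, where $k\le r$ is the size of the current basis. Ramazanli (2022) chooses $d$ from an estimate of the angle between the noisy and clean subspaces, and states the same error with $d=O(\mu r\log^2\frac1\delta+mk\epsilon\log\frac1\delta)$.

Reading everything gives error $\epsilon$, and a known column space gives error $O(\epsilon)$ from few entries. One might therefore hope that a better adaptive rule also reaches $O(\epsilon)$. We show that it cannot. The factor $m/d$ can be removed, and $\sqrt\epsilon$ can be replaced by $\epsilon$, but the factor $\sqrt r$ then has to stay. To our knowledge, no lower bound on this rank dependence was known for adaptive completion.

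The closest lower bounds concern other problems. Du et al. (2020) and Lattimore, Szepesvári and Weisz (2020) use nearly orthogonal features to show that misspecification in linear models is amplified by about the square root of the dimension. Our construction starts from their idea. Their unknown vector corresponds to a single row of our matrix, which an adaptive algorithm could read cheaply. We must therefore also hide the location of the row. Incoherence and the unit norms limit how well this can be done, and these limits give the other two terms of our minimum. Cao, Liu and Vempala (2022) prove a square-root loss in the rank for lifelong learners that use a single-task learner as a black box. We place no such restriction on the algorithm.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $z_R$ for the restriction of $z$ to the coordinates in $R$, and $\mathcal P_{\mathbb U}$ for the orthogonal projection onto $\mathbb U$. For a finite set $A$, let $H(A)=\operatorname{conv}(\{0\}\cup A\cup -A)$. Logarithms are natural, an empty maximum is $0$, and $C$ denotes a sufficiently large absolute constant.

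*Definition.* The coherence of an $r$-dimensional subspace $\mathbb U\subset\mathbb R^m$ is $\mu(\mathbb U)=\frac mr\max_i\|\mathcal P_{\mathbb U}e_i\|^2$. Thus $\mu(\mathbb U)\le\mu$ exactly when $u_i^2\le\frac{\mu r}m\|u\|^2$ for all $u\in\mathbb U$ and all $i$.

An *instance* is a matrix $\mathbf M=\mathbf L+\zeta$, fixed in advance. The columns of $\mathbf L$ are unit vectors in an $r$-dimensional subspace $\mathbb U$ with $\mu(\mathbb U)\le\mu$, and $\|\zeta_{:t}\|\le\epsilon$ for all $t$. Throughout,
$$2\le r\le n,\qquad m\ge4r,\qquad \mu\ge2,\qquad 0<\epsilon\le10^{-3},\qquad 0<\delta\le1/25.$$

*Definition.* For an integer $K\ge1$, a *$(d,K)$-algorithm* knows these parameters and reads entries of $\mathbf M$ adaptively, in any order, possibly at random. It reads more than $d$ entries in at most $K$ columns. The *error* of its output $\widehat{\mathbf L}$ is $\max_t\|\widehat{\mathbf L}_{:t}-\mathbf L_{:t}\|$. Let $\mathcal E(d,K)$ be the infimum of the errors that such an algorithm can guarantee with probability $1-\delta$ on every instance.

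An algorithm is *one-pass* if it outputs each column before accessing the next. Our algorithms respect their budgets on their success events, and we stop them if they would exceed those budgets.

*Definition.* A *$\lambda$-system* of size $N$ and norm $F$ consists of vectors $v_j,f_j\in\mathbb R^r$, $j\in[N]$, with
$$\|v_j\|=1,\qquad \|f_j\|\le F,\qquad \langle f_j,v_j\rangle=1,\qquad |\langle f_j,v_i\rangle|\le1/\lambda\quad(i\ne j).$$

## 3 Main Results

**Theorem 1.**

(a) *Fix $a>1$. Suppose that $\delta\le1/n$, that $C\mu r\log\frac1\delta\le d\le m/50$, and that $Cr\log\frac1\epsilon\le K\le\min\{r^a,n/3\}$. Then, with constants depending only on $a$,*
$$\mathcal E(d,K)=\Theta\Big(\epsilon+\min\Big\{\sqrt r\,\epsilon,\ \sqrt\epsilon,\ \sqrt{\mu r\log(1/\delta)/d}\Big\}\Big).$$

(b) *Suppose that $\epsilon\le\min\{1/r,1/\sqrt m\}$, $d\le m/50$ and $K\le\frac13\min\{r^{3/2},n\}$. If $r$, $d/(\mu r\log\frac n\delta)$ and $K/(r\log\frac1\epsilon)$ tend to infinity, then*
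$$\mathcal E(d,K)=(1+o(1))\sqrt r\,\epsilon .$$

*In both parts a one-pass algorithm attains the upper bound.*

The observation complexity of a column therefore jumps. Let $\epsilon\le1/r$ in part (a). Error $C\sqrt r\,\epsilon$ needs only $O(\mu r\log\frac1\delta)$ entries per column. For an error $\Delta$ between $C\epsilon$ and a small multiple of $\sqrt r\,\epsilon$, the number needed has order $\min\{m,\ \mu r\Delta^{-2}\log\frac1\delta\}$.

The lower bounds come from the following statement, which also covers small $K$.

**Theorem 2.** *Suppose there is a $\lambda$-system of size $2K+1\le n$ and norm $F\le\sqrt r$. Let $d\le m/50$ and $0<\Delta\le\min\{\lambda\epsilon,\sqrt\epsilon\}$. On some instance, any given $(d,K)$-algorithm has error at least $\Delta/\sqrt{1+\Delta^2}$ with probability greater than*
$$\tfrac15\exp\big(-10\,dF^2\Delta^2/(\mu r)\big).$$

**Corollary 3.** *Let $n\ge3$ and $\epsilon\le\min\{1/r,1/\sqrt m\}$. Any algorithm that reads at most $mn/100$ entries has, on some instance, error at least $\frac13\epsilon\sqrt{r/\log n}$ with probability at least $1/6$.*

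The hard instances contain errors that sampling cannot see. Our algorithm controls them by accepting an estimate only if it lies near a dilate of the convex hull of the columns already read.

Let $A$ be the set of those columns. Let $X$ maximize $\log\det\big((1+\epsilon^2)I-X\big)$ subject to
$$0\preceq X\preceq I,\qquad \operatorname{tr}X\le r,\qquad X_{ii}\le\frac{\mu r}m\ \ (i\in[m]),\qquad z^\top(I-X)z\le\epsilon^2\ \ (z\in A).\tag{1}$$
This convex program is feasible, since $\mathcal P_{\mathbb U}$ satisfies (1). Let $\mathbb V$ be spanned by the eigenvectors of $X$ with eigenvalue at least $1/2$. The construction adds incoherence constraints and a log-determinant objective to the relaxation of Cao, Liu and Vempala (2022).

Set
$$s=\lceil3\log(4n/\delta)\rceil,\qquad b=\lfloor d/(3s)\rfloor,\qquad p=bs,\qquad \rho=100\epsilon,\qquad \gamma=2\sqrt{\mu r/b}.$$
A *sampler* is a map $Sz=\sqrt{m/p}\,z_\Omega$, where $\Omega$ is a list of $p$ independent uniform indices.

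> **HTE: Hull-tested estimation.**
>
> **Input:** $d$, $\lambda\ge1$, $\kappa>0$. **Initialize:** $A=\emptyset$, $\mathbb V=\{0\}$.
>
> For each column $y=\mathbf M_{:t}$ in turn:
>
> 1. Draw a sampler $S$. Choose $\hat x\in\mathbb V$ and $h\in\mathbb R^p$ minimizing $\|h\|_1$ subject to $\|S(y-\hat x)-h\|\le7\sqrt2\,\epsilon$. Write $w=y-\hat x$.
> 2. *Residual test.* With a new sampler $S'$, check that $\sum_j\min\{(S'w)_j^2,\rho^2/s\}\le2\rho^2$.
> 3. *Hull test.* Check that $\operatorname{dist}(\hat x,\lambda H(A))\le\rho+\kappa\lambda\epsilon$.
> 4. *Norm test, only if $\epsilon>1/r$.* Draw $p$ independent indices $i$ with probabilities $\hat x_i^2/\|\hat x\|^2$. Average $\|\hat x\|^2w_i/\hat x_i$ in $s$ groups of size $b$, and let $Z$ be the median of the averages ($Z=0$ if $\hat x=0$). Check that $Q:=1-\|\hat x\|^2-2Z\le20\epsilon$.
> 5. If all tests pass, output $\hat x$. Otherwise read $y$ in full, output $y$, add it to $A$ and update $\mathbb V$.

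Steps 1–4 read at most $3p\le d$ entries. For $\epsilon\le1/r$, the algorithm uses only uniform samples and full columns, as the earlier algorithms do.

**Theorem 4.** *Suppose $b\ge128\mu r$, which holds if $d\ge C\mu r\log\frac n\delta$. With probability at least $1-\delta$ the following hold. The error of HTE is at most*
$$\min\Big\{\frac{(1+\kappa)\lambda+302}{1-\gamma}\,\epsilon,\ \ 201\epsilon+4\gamma\Big\},$$
*and also at most $8\sqrt\epsilon$ if $\epsilon>1/r$. The number of full columns is at most*

(i) *$C\kappa^{-2}r\log\frac1{\kappa\epsilon}$, if $r^{-1/2}\le\kappa\le1$ and $\lambda^2=(1+\kappa)(r+\kappa^{-2})$;*

(ii) *$Cq\binom{r+q-1}q\log\frac1\epsilon$, if $\kappa=3$ and $\lambda=4\sqrt{r/q}$ for an integer $1\le q\le r$.*

For larger budgets, the problem is governed by the approximate rank of the identity. For $\lambda\ge2$, let $N(r,\lambda)$ be the largest order of a real square matrix of rank at most $r$ with unit diagonal and all other entries in $[-1/\lambda,1/\lambda]$. Its columns are $\frac12$-separated in $\ell_\infty$, so comparing volumes gives $N(r,\lambda)\le5^r$.

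**Theorem 5.** *Let $\lambda\ge2$.*

(a) *If $2K+1\le\min\{n,N(r-1,\lambda)\}$, $d\le m/50$ and $\lambda\epsilon\le\min\{\sqrt\epsilon,1/\sqrt m\}$, then $\mathcal E(d,K)\ge\lambda\epsilon/2$.*

(b) *If $K\ge C\big(N(r,\lambda)\log\frac n\delta+r\log\frac1\epsilon\big)$ and $d\ge C\mu r\log^2\frac n\delta$, then $\mathcal E(d,K)\le C\lambda\epsilon$.*

Part (b) uses several passes. Lemma 6(a) gives $N(r,\lambda)\ge\lfloor e^{r/(4\lambda^2)}\rfloor$, and Alon (2009) gives $\log N(r,\lambda)=O(r\lambda^{-2}\log\lambda)$ for $4<\lambda\le\sqrt r$. We do not close this classical gap. It does not affect constant $\lambda$: for small noise and large $n$, error $O(\epsilon)$ requires $2^{\Omega(r)}$ full columns, and Theorem 4(ii) attains it with $2^{O(r)}\log\frac1\epsilon$.

*Remark.* The two earlier papers state that $r$ full columns suffice for their bounds. We use those bounds only as benchmarks, because both rest on an angle estimate that fails (Lemma 2 of Balcan and Zhang). Put $t=10\sqrt\epsilon$ and consider $e_1$, $e_1+te_2$, $e_2+te_3$. The last two each make angle $\arctan t$ with the span of their predecessors, as that lemma requires. Replacing $e_1$ by $e_1+\epsilon e_4$ in the first vector puts $e_4+100e_3$ in the span. The span thus moves by a constant angle, rather than by $O(\sqrt\epsilon)$.

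We now prove the theorems. The supporting lemmas follow them.

**Proof of Theorem 2.** Choose $r$ disjoint blocks of $\lceil m/(2r)\rceil$ rows. Let $E:\mathbb R^r\to\mathbb R^m$ be the isometry whose columns are their normalized indicators. The set $W$ of unused rows has $|W|\ge m/4$. Put $v_t=v_{2K+1}$ for $t>2K+1$. The matrix $\mathbf M^0$ with columns $Ev_t$ is a noiseless instance.

Let $\ell=\lceil mF^2\Delta^2/(\mu r)\rceil$, so that $\ell-1\le m\epsilon/2$. Independently and uniformly choose $J\in[2K]$, a set $R\subset W$ of size $\ell$, and a sign $\sigma$. Define
$$g=\frac{\sigma\mathbf 1_R}{\sqrt\ell},\qquad Tv=Ev+\Delta\langle f_J,v\rangle g,\qquad \mathbf L_{:t}=\frac{Tv_t}{\|Tv_t\|},\qquad \mathbf M=\mathbf M^0+\Delta\,g\,e_J^\top .$$

We check that this is an instance with $\mathbb U=T\mathbb R^r$. Since $g$ is orthogonal to the range of $E$, we have $\|Tv\|\ge\|v\|$. On block rows $(Tv)_i^2\le\frac{2r}m\|v\|^2$. On $R$ we have $(Tv)_i^2\le\Delta^2F^2\|v\|^2/\ell\le\frac{\mu r}m\|v\|^2$, and the other coordinates vanish. Hence $\mu(\mathbb U)\le\mu$.

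For $t\ne J$, the unit vectors $\mathbf L_{:t}$ and $\mathbf M_{:t}=Ev_t$ make angle $\arctan(\Delta|\langle f_J,v_t\rangle|)\le\Delta/\lambda\le\epsilon$. For $t=J$, we have $\mathbf M_{:J}=Tv_J$, so the noise has norm $\sqrt{1+\Delta^2}-1\le\epsilon$. Thus the noise erases $g$ from every column but one.

Fix the random choices of the algorithm and run it on $\mathbf M^0$. With probability at least $1/2$ over $J$, it reads at most $d$ entries of column $J$. As $|W|-\ell+1\ge m/5$ and $5d/m\le1/10$, the set $R$ avoids these entries with probability at least
$$\prod_{i=0}^{\ell-1}\Big(1-\frac d{|W|-i}\Big)\ge\Big(1-\frac{5d}m\Big)^{\ell}\ge0.9\,e^{-10d(\ell-1)/m}\ge0.9\,e^{-10dF^2\Delta^2/(\mu r)}.$$
In that case the run on $\mathbf M$ equals the run on $\mathbf M^0$, for both signs. The two possible values of $\mathbf L_{:J}$ are $2\Delta/\sqrt{1+\Delta^2}$ apart, so the output is at least half this far from one of them. Since $\frac12\cdot0.9\cdot\frac12>\frac15$, averaging gives a fixed $(J,R,\sigma)$ with the stated failure probability. ∎

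When $2K+1\ge r$, the hard matrix $\mathbf L$ can be given rank exactly $r$. If the $v_j$ do not span $\mathbb R^r$, project the $f_j$ onto their span, replace a redundant pair by $(v,v)$ for a unit normal $v$, and repeat.

The construction also shows that, for all $d$ and $K$,
$$\mathcal E(d,K)\ge\epsilon/2.\tag{2}$$
To see this, take any unit vectors $v_t$ and put $f_J=v_J$, $R=W$ and $\Delta=\epsilon$. Then $\mathbf M=\mathbf M^0$ is a valid observation for both signs.

**Proof of Corollary 3.** Such an algorithm is a $(d,K)$-algorithm with $d=m/50$ and $K=\lfloor(n-1)/2\rfloor$. Apply Theorem 2 and Lemma 6(a) with $\lambda=\frac12\sqrt{r/\log n}$ and $\Delta=\lambda\epsilon$. Here $\Delta^2\le r\epsilon^2/4\le\epsilon$ and $10d\Delta^2/(\mu r)\le1/40$. ∎

**Proof of Theorem 4.** Write $x=\mathbf L_{:t}$. Call $y$ *near* if $\operatorname{dist}(y,\mathbb V)\le7\epsilon$ when it is processed, and *far* otherwise. Consider three events.

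- **(E1)** If $y$ is near, then $\|w\|\le\rho$.
- **(E2)** If $\|w\|\le\rho$, the residual test passes. If it passes, some $R\subset[m]$ has $|R|\le4m/b$ and $\|w_{R^c}\|\le2\rho$.
- **(E3)** If the norm test is run, then $|Z-\langle\hat x,w\rangle|\le4\|\hat x\|\|w\|/\sqrt b$.

Conditionally on the past, (E1) fails with probability at most $2e^{-s/3}$ by Lemma 9, and (E2) with probability at most $e^{-s/3}$ by Lemma 8.

Step 4 is the inner product estimator used by Tang (2019). Each sample has mean $\langle\hat x,w\rangle$ and second moment at most $\|\hat x\|^2\|w\|^2$. By Chebyshev's inequality, a group average violates the bound in (E3) with probability at most $1/16$. The median does so with probability at most $2^s16^{-s/2}=2^{-s}$.

All three events therefore hold for all columns with probability at least $1-4ne^{-s/3}\ge1-\delta$. Assume that they do.

*The error.* A fully read column has error at most $\epsilon$. For an accepted column, take $R$ from (E2). Incoherence and Lemma 7 give
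$$\|u_R\|\le\gamma\|u\|\quad(u\in\mathbb U),\qquad \|v_R\|\le\sqrt2\gamma\|v\|\le\tfrac14\|v\|\quad(v\in\mathbb V).\tag{3}$$
Splitting $\langle u,w\rangle$ over $R$ and $R^c$ shows that $\|\mathcal P_{\mathbb U}w\|\le2\rho+\gamma\|w\|$. Every point of $\lambda H(A)$ is within $\lambda\epsilon$ of $\mathbb U$, so the hull test gives $\operatorname{dist}(w,\mathbb U)\le\epsilon+\rho+(1+\kappa)\lambda\epsilon$. Adding these,
$$(1-\gamma)\|w\|\le\big((1+\kappa)\lambda+301\big)\epsilon .$$
Since $\|x-\hat x\|\le\|w\|+\epsilon$, the first bound follows.

By (3), $\|\hat x\|\le\frac14\|\hat x\|+\|y\|+2\rho$, so $\|\hat x\|\le2$. The second bound follows from
$$\|x-\hat x\|\le\|w_{R^c}\|+\epsilon+\|x_R\|+\|\hat x_R\|\le201\epsilon+(1+2\sqrt2)\gamma .$$

Now let $\epsilon>1/r$, so that $b\ge256/\epsilon$. We have $\|w\|^2=\|y\|^2-\|\hat x\|^2-2\langle\hat x,w\rangle$ and $|\|y\|^2-1|\le3\epsilon$. Whenever $\|\hat x\|\le2$, (E3) gives
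$$\big|Q-\|w\|^2\big|\le3\epsilon+\sqrt\epsilon\,\|w\|\le4\epsilon+\tfrac12\|w\|^2.\tag{4}$$
An accepted column thus has $\|w\|^2\le48\epsilon$, and error at most $8\sqrt\epsilon$.

*The number of full columns.* By Lemma 7, at most $3r\log\frac1\epsilon$ far columns are read. A near column has $\|w\|\le\rho$, so it passes the residual test. It also passes the norm test, because $\|\hat x\|\le2$ and (4) gives $Q\le4\epsilon+\frac32\rho^2\le19\epsilon$.

A near column is therefore read only if it fails the hull test, and then $\operatorname{dist}(y,\lambda H(A))>\kappa\lambda\epsilon$. Separation gives a unit vector $f$ with
$$\langle f,y\rangle>\lambda\Big(\kappa\epsilon+\max_{z\in A}|\langle f,z\rangle|\Big).\tag{5}$$
For (i), square (5) and apply Lemma 10 to the near columns that are read, with $D=r$, $\beta=\epsilon$, $\tau=\kappa\epsilon$ and $\eta=\kappa$.

For (ii), let $x_1,x_2,\dots$ be the clean versions of these columns. Since $\kappa=3$ and $\lambda\ge1$, (5) implies
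$$\langle f_j,x_j\rangle>\lambda\Big(\epsilon+\max_{i<j}|\langle f_j,x_i\rangle|\Big).$$
We pass to tensor powers, as Alon (2009) and Barvinok (2014) do. The vectors $x_j^{\otimes q}$ lie in a subspace of dimension $D=\binom{r+q-1}q$, where $r\le D\le(2er/q)^q\le\lambda^{2q}/2$. Raise the last inequality to the power $2q$. Lemma 10 then applies to $x_j^{\otimes q}$ and $f_j^{\otimes q}$ with $\beta=0$, $\tau=\epsilon^q$ and $\eta=1$. ∎

**Proof of Theorem 1.** For the upper bound in (a), use Theorem 4(i) with $\kappa=1$. Here $s=O(\log\frac1\delta)$, and $\sqrt r\,\epsilon\le\sqrt\epsilon$ whenever the norm test is omitted. In (b) we have $\gamma\to0$. Letting $\kappa\to0$ slowly enough keeps the number of full columns below $K$ and gives error $(1+o(1))\sqrt r\,\epsilon$.

For the lower bounds, let $P$ be the largest prime with $P\equiv3\pmod4$ and $P^2\le r$. The prime number theorem for progressions gives $P=(1-o(1))\sqrt r$.

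In (a), inequality (2) supplies the term $\epsilon$ and handles all $r$ below any constant depending on $a$. For larger $r$, use Lemma 6(b) with $k=\lceil2a\rceil$, so that $P^{k+2}\ge3r^a\ge2K+1$. Apply Theorem 2 with
$$\Delta=\min\Big\{P\epsilon/k,\ \sqrt\epsilon,\ \sqrt{\mu r\log(1/\delta)/(20d)}\Big\}.$$
The failure probability exceeds $\sqrt\delta/5\ge\delta$.

In (b), use $k=1$ and $\Delta=P\epsilon\le\sqrt\epsilon$. For large $r$ we have $P^3\ge2K+1$. Also $10d\Delta^2/(\mu r)\le1/10$, so the failure probability exceeds $1/6>\delta$. Since $\Delta\to0$, the claim follows. ∎

**Proof of Theorem 5.** For (a), apply Theorem 2 and Lemma 6(c) with $\Delta=\lambda\epsilon$ and $F=\sqrt r$. Again $10dF^2\Delta^2/(\mu r)\le1/10$.

For (b), we use a sampling argument of Clarkson (1995). Let $N=N(r,\lambda)$, and declare all columns pending. Perform $\ell=\lceil\log_2(2n/\delta)\rceil$ rounds. In each round, read $2N$ uniformly chosen pending columns, or all of them if fewer remain. Then run steps 1–3 on every other pending column, with $d/\ell$ and $\delta/(2\ell)$ in place of $d$ and $\delta$, and with $\kappa$ a large absolute constant.

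If the residual test fails, read the column. If both tests pass, output $\hat x$. If only the hull test fails, leave the column pending. Every fully read column is output and added to $A$, and $\mathbb V$ is updated.

With probability at least $1-\delta/2$, (E1) and (E2) always hold. Accepted columns then have error $O(\lambda\epsilon)$, as before. Only far columns fail the residual test, so at most $2N\ell+3r\log\frac1\epsilon$ columns are read.

Call a column *covered* if $x\in\lambda H(B)$, where $B$ consists of the clean versions of the columns chosen at the start of the round. A covered column has $\operatorname{dist}(y,\lambda H(A))\le(\lambda+1)\epsilon$. By Lemma 7 it also has $\operatorname{dist}(y,\mathbb V)=O(\lambda\epsilon)$. If it passes the residual test, (3) gives
$$\|w\|\le\|\mathcal P_{\mathbb V}w\|+\operatorname{dist}(y,\mathbb V)\le2\rho+\tfrac14\|w\|+O(\lambda\epsilon).$$
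These constants do not depend on $\kappa$, so the column passes the hull test when $\kappa$ is large enough. Thus no covered column remains pending.

Among any $2N+1$ clean columns, at most $N$ lie outside $\lambda H$ of the others. Indeed, each such $x_j$ has a separating functional with $\langle f_j,x_j\rangle=1$ and $|\langle f_j,x_i\rangle|\le1/\lambda$ for $i\neq j$, and these values form a matrix of rank at most $r$. By symmetry, a random unchosen pending column is uncovered with probability at most $N/(2N+1)<1/2$.

Count the number of pending columns as zero once (E1) or (E2) has failed. Its expectation then at least halves in each round, so it ends at most $n2^{-\ell}\le\delta/2$. Markov's inequality completes the proof. ∎

The first two constructions below are standard. The second combines the polynomial graphs of DeVore (2007) with Hadamard signs, as in Wocjan and Beth (2005).

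**Lemma 6.** *The following systems exist in $\mathbb R^r$.*

(a) *For every $N\ge2$, a $\frac12\sqrt{r/\log N}$-system of size $N$ and norm $1$.*

(b) *For a prime $P\equiv3\pmod4$ with $P^2\le r$, and $1\le k<P$, a $(P/k)$-system of size $P^{k+2}$ and norm $1$.*

(c) *For $\lambda\ge2$, a $\lambda$-system of size $N(r-1,\lambda)$ and norm $\sqrt r$.*

*Proof.* In (a) and (b) take $f_j=v_j$. For (a), choose the $v_j$ independently and uniformly in $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, a given pair has $|\langle v_i,v_j\rangle|>2\sqrt{(\log N)/r}$ with probability at most $2N^{-2}$. There are fewer than $N^2/2$ pairs.

For (b), let $\chi$ be the Legendre symbol modulo $P$, modified so that $\chi(0)=1$. Distinct shifts of $\chi$ have inner product $-1$, as in Paley's construction. For $c\in\mathbb F_P$ and a polynomial $\pi$ over $\mathbb F_P$ of degree at most $k$, put
$$v_{\pi,c}=P^{-1/2}\sum_{t\in\mathbb F_P}\chi(t+c)\,e_{(t,\pi(t))}.$$
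Distinct vectors with the same $\pi$ have inner product $-1/P$. Vectors with different $\pi$ share at most $k$ support coordinates.

For (c), factor an extremal matrix of rank $k\le r-1$ as $(\langle f_j,u_i\rangle)$ with $f_j,u_i\in\mathbb R^k$. By John's theorem, we may choose coordinates in which $\operatorname{conv}\{\pm u_i\}$ lies between the centered balls of radii $k^{-1/2}$ and $1$. Then $\|u_i\|\le1$ and $\|f_j\|\le\sqrt k$. Append the coordinate $\sqrt{1-\|u_i\|^2}$ to $u_i$, and $0$ to $f_j$. ∎

**Lemma 7.** *At all times $\dim\mathbb V\le2r$, $\|\mathcal P_{\mathbb V}e_i\|^2\le2\mu r/m$ for all $i$, and every $z\in A$ is within $\sqrt2\epsilon$ of $\mathbb V$. At most $3r\log\frac1\epsilon$ far columns are ever added to $A$.*

*Proof.* The first three claims follow from (1), $\mathcal P_{\mathbb V}\preceq2X$ and $I-\mathcal P_{\mathbb V}\preceq2(I-X)$.

Put $Y=(1+\epsilon^2)I-X$. The value $\log\det Y$ starts at $m\log(1+\epsilon^2)$ and never increases. Since $\mathcal P_{\mathbb U}$ stays feasible, its total decrease is at most $r\log(1+\epsilon^{-2})\le3r\log\frac1\epsilon$.

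Suppose a far column $y$ is added and $Y$ becomes $Y'$. Let $\sigma_i$ be the eigenvalues of $Y^{-1/2}Y'Y^{-1/2}$. The matrix $Y$ was optimal on a convex set containing $Y'$, so $\sum_i(\sigma_i-1)=\operatorname{tr}Y^{-1}(Y'-Y)\le0$. Hence
$$\log\det Y-\log\det Y'\ge\sum_i(\sigma_i-1-\log\sigma_i),$$
and every summand is nonnegative. We have $y^\top Yy>49\epsilon^2/2$ and $y^\top Y'y\le\epsilon^2+\epsilon^2\|y\|^2\le3\epsilon^2$. So some $\sigma_i$ is below $6/49<e^{-2}$, and the decrease is at least $1$. ∎

**Lemma 8.** *Fix $z\in\mathbb R^m$ and $\xi>0$. For a sampler $S$, put $\Gamma=\sum_j\min\{(Sz)_j^2,\xi^2/s\}$. If $\|z\|\le\xi$, then $\Pr(\Gamma>2\xi^2)\le e^{-s/3}$. If no set $R$ has both $|R|\le4m/b$ and $\|z_{R^c}\|\le2\xi$, then $\Pr(\Gamma\le2\xi^2)\le e^{-s/2}$.*

*Proof.* The summands are independent and lie in $[0,\xi^2/s]$, and $\mathbb E\Gamma=\sum_i\min\{z_i^2,\xi^2b/m\}$. In the first case $\mathbb E\Gamma\le\xi^2$. In the second $\mathbb E\Gamma\ge4\xi^2$, since otherwise $R=\{i:z_i^2>\xi^2b/m\}$ would have both properties. The multiplicative Chernoff bounds give both claims. ∎

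Step 1 is the convex decoder of Candès and Randall (2008). We analyze it for our samples.

**Lemma 9.** *If $b\ge128\mu r$ and $y$ is near, then $\|w\|\le91\epsilon$ with probability at least $1-2e^{-s/3}$.*

*Proof.* Apply Lemma 11 to $S^\top S$ compressed to $\mathbb V$. By Lemma 7 we may take $B=2\mu r/p$. Thus $\|Su\|^2\ge\|u\|^2/2$ for all $u\in\mathbb V$, except with probability $2re^{-8s}\le e^{-s/3}$.

Put $\xi=7\epsilon$. By Lemma 8, except with probability $e^{-s/3}$ we can write $S(y-\mathcal P_{\mathbb V}y)=g^*+h^*$, where $\|g^*\|\le\sqrt2\xi$ and $h^*$ has at most $2s$ nonzero entries. Here $h^*$ consists of the entries whose squares exceed $\xi^2/s$.

The pair $(\mathcal P_{\mathbb V}y,h^*)$ is feasible in step 1, so $\|h\|_1\le\|h^*\|_1$. Therefore $e=h^*-h$ has at least half its $\ell_1$ norm on the support of $h^*$, and $\|e\|_1\le2\sqrt{2s}\|e\|$.

Let $u=\hat x-\mathcal P_{\mathbb V}y$ and $G=2\sqrt2\xi$. Then $\|Su-e\|\le G$, and $\|Su\|_\infty\le\sqrt{2\mu r/p}\,\|u\|\le2\sqrt{\mu r/p}\,\|Su\|$. Consequently
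$$\|Su\|^2\le G\|Su\|+\|Su\|_\infty\|e\|_1\le G\|Su\|+4\sqrt{2\mu r/b}\,\|Su\|\,(\|Su\|+G).$$
As $4\sqrt{2\mu r/b}\le1/2$, we get $\|Su\|\le3G$. Hence $\|u\|\le12\xi$ and $\|w\|\le13\xi$. ∎

The next proof is a regularized form of the rounding step of Khachiyan (1996). A related one-sided version of Alon's bound appears in arXiv:2612.14876.

**Lemma 10.** *Let $z_1,\dots,z_\ell$ have norm at most $2$ and lie within $\beta$ of a $D$-dimensional subspace. Let $\tau,\eta\in(0,1]$ and $D'=D+\beta^2/\tau^2$. Suppose that for each $j$ some unit vector $f_j$ satisfies*
$$\langle f_j,z_j\rangle^2\ge(1+\eta)D'\Big(\tau^2+\max_{i<j}\langle f_j,z_i\rangle^2\Big).$$
*Then $\ell\le8\eta^{-2}D'\log(1+4/\tau^2)$.*

*Proof.* Define
$$\alpha=\frac{\eta}{(1+\eta)D'},\qquad G_0=0,\qquad G_j=\frac{G_{j-1}+\alpha z_jz_j^\top}{1+\alpha},\qquad \Psi(G)=\log\det(I+G/\tau^2).$$
Each $G_j$ is a nonnegative combination of the matrices $z_iz_i^\top$, $i\le j$, with total weight at most $1$. The hypothesis and Cauchy–Schwarz give $z_j^\top(\tau^2I+G_{j-1})^{-1}z_j\ge(1+\eta)D'$. By the determinant formula for a rank-one update,
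$$\Psi((1+\alpha)G_j)\ge\Psi(G_{j-1})+\log(1+\eta).$$
The eigenvalues $\sigma_i$ of $G_j/\tau^2$ are at most $4/\tau^2$, and those after the largest $D$ sum to at most $\beta^2/\tau^2$. Hence $\Psi(G_j)\le D'\log(1+4/\tau^2)$, and
$$\Psi((1+\alpha)G_j)-\Psi(G_j)\le\alpha\sum_i\frac{\sigma_i}{1+\sigma_i}\le\alpha D'=\frac\eta{1+\eta}.$$
So $\Psi$ starts at $0$ and gains at least $\log(1+\eta)-\frac\eta{1+\eta}\ge\eta^2/8$ in each step. ∎

**Lemma 11 (Tropp, 2012).** *Let $X_j$ be finitely many independent positive semidefinite $k\times k$ random matrices with operator norms at most $B$ and $\sum_j\mathbb EX_j=I$. Then*
$$\Pr\Big(\lambda_{\min}\Big(\sum_jX_j\Big)\le\tfrac12\Big)\le k\,e^{-1/(8B)}.$$
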